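# Minimax Instrumental Variable Estimation of a Constant Hazard Difference When Treatment Switches Are Not Dated

Claude

*Autonomous unpublished manuscript*

**Abstract.** Instrumental variable corrections for informative treatment switching use cumulative exposure, and so need the date of every switch. Health records often show only which treatment a patient was taking on a few occasions. We determine what this costs in an additive hazards model with a constant effect, unmeasured time-varying confounding, conditionally independent censoring, and bounded switching, event and censoring intensities. The instrument is the initial treatment, and for the minimax results its propensity score is known. If each patient's treatment can be inspected at $k$ times, the minimax rate is $n^{-1/2}$ when nobody switches more than $k$ times, and $n^{-(2k+1)/(4k+3)}$ when more switches are allowed. Uniformly random inspections attain these rates, and no adaptive or outcome-dependent design improves them. We also consider treatment recorded at visits whose intensity is known, depends only on the recorded past, and has order $u^{\nu-1}$, $\nu\ge1$, at time $u$ after the previous visit. Root-$n$ estimation is then possible if and only if $\nu<3$, however many switches are allowed. The minimax exponent is $2/(\nu+1)$ for $3\le\nu\le5$ and $1/3$ beyond. The estimators are explicit and are doubly robust in the propensity and outcome models.

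## 1. Introduction

Patients on long-term therapy change treatment for reasons related to their prognosis, and electronic health records seldom capture those reasons. The timing of a change can be just as poorly documented. A patient may stop a drug at home or start another with an outside provider, so that the record shows one treatment at one encounter and a different treatment at the next. Recovering the status on a given date may require manual chart review.

Instrumental variable (IV) methods address the missing reasons. Robins and Tsiatis (1991) used randomization as an instrument for the treatment received. Martinussen et al. (2017) developed IV estimation in structural cumulative survival models, and Ying and Tchetgen Tchetgen (2023) extended it to switching. Li, Deng and Zhang (2026) treat competing risks. For observational data, Liu et al. (2026) took the initial treatment as the instrument and proposed DRIVE, a doubly robust estimator of a constant hazard difference $\theta$. All these methods take the treatment history as data. In DRIVE it enters through the weight $\exp\{\theta A(t)\}$, where $A(t)$ is the time spent on treatment. We ask how much of the history must be seen.

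Related work on intermittent observation concerns other quantities. Zhang, Joffe and Small (2011) studied g-estimation with covariates seen at discrete times. Cao et al. (2015) and Sun, Cao and Chen (2022) used kernel weighting for hazard regression on sparsely observed covariates. Lin, Scharfstein and Rosenheck (2004) weighted longitudinal outcomes by inverse visit intensities. Here the missing quantity is a nonlinear function of the whole treatment path, and that path depends on unmeasured prognosis.

Our weights use two ideas from Monte Carlo simulation. One is the Poisson estimator of an exponentiated integral (Wagner, 1987; Beskos et al., 2006). The other is to freeze a coefficient at the last random time and correct by its increment (Bally and Kohatsu-Higa, 2015; Henry-Labordère, Tan and Touzi, 2017). In that setting the gap distribution is known to govern the variance (Andersson and Kohatsu-Higa, 2017). Our lower bound for adaptive designs uses laws that agree on any $k$ coordinates, as in Bogdanov et al. (2016).

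The contributions are as follows. They hold in the constant-effect, bounded-intensity model of Assumption 1. The minimax statements also take the propensity score as known and the intensity bound as not too small.

1. For a budget of $k$ inspections per patient, we find the minimax rate over all adaptive designs. It is $n^{-1/2}$ exactly when $k$ is at least the maximal number of switches. Otherwise it is $n^{-1/3},n^{-3/7},n^{-5/11},\dots$ for $k=0,1,2,\dots$.
2. For visits with a known intensity that depends only on the recorded past, we show that carrying treatment forward can be corrected exactly by one factor per recorded change. When the intensity has the order of a power of the time since the last visit, we find the minimax exponent and the exact threshold for root-$n$ estimation.
3. The estimators need no model for switching. They retain the double robustness of DRIVE and are asymptotically normal in the root-$n$ regimes.

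Section 2 gives the model and the corrected weights, Section 3 the estimators, and Section 4 the theorems. Section 5 discusses limitations. All proofs are in the Supplementary Materials.

## 2. Setting and identification

### 2.1. Notation for observed data

There are $n$ independent and identically distributed patients. Each has baseline covariates $L$, an event time $T$, a censoring time $T_c>0$, and a right-continuous treatment path $D:[0,\tau]\to\{0,1\}$ with finitely many jumps. The value $D(t)$ is the treatment the patient would receive at $t$ if still at risk. Write
$$Z=D(0),\qquad A(t)=\int_0^tD(s)\,ds,\qquad X=T\wedge T_c\wedge\tau,\qquad X_h=X\wedge h.$$
Let $N(t)=1(T\le t\wedge T_c)$ and $Y(t)=1(X\ge t)$, and let $K(t)$ count the switches in $(0,t]$. We always observe $\{L,Z,X,N(\tau)\}$. The rest of the path is seen in one of two ways.

**Chart review.** The analyst may learn $D(u)$ at up to $k$ times $u\le X$ per patient. Each choice of patient and time may be randomized, and may depend on all outcomes and all earlier answers. The *uniform design* draws $k$ independent uniform times on $(0,\tau)$ for each patient, independently of everything else, and inspects those not exceeding $X$.

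**Routine visits.** There are potential visit times $0=V_0<V_1<\cdots$ in $[0,\tau]$. The pairs $\{V_l,D(V_l)\}$ with $V_l\le X$ are recorded. Let $D^*$ be the path that carries each $D(V_l)$ forward to the next visit, and put $A^*(t)=\int_0^tD^*(s)\,ds$.

### 2.2. Causal model and IV

We use the additive hazards model of Liu et al. (2026) in continuous time. The measured and unmeasured parts of the untreated hazard are combined in one process $U$.

**Assumption 1 (Causal setting).** Fix positive constants $\tau,\Theta,M$, a constant $\varepsilon\in(0,1/2)$, and $J\in\{1,2,\dots,\infty\}$.

1. *Constant effect.* For some $|\theta|\le\Theta$ and an unmeasured process $U(t)\ge\max(0,-\theta)$ with integrable paths,
$$P(T>t\mid L,U,D)=\exp\Big\{-\int_0^tU(s)\,ds-\theta A(t)\Big\},\qquad t\le\tau.$$
2. *Instrument.* $Z\perp U\mid L$, and $\pi(L)=P(Z=1\mid L)\in[\varepsilon,1-\varepsilon]$.
3. *Censoring.* $T_c\perp(U,D,T)\mid L$.
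4. *Bounded intensities.* Let $\mathcal F_t$ be generated by $L$, $Z$, and the switches, event and censoring up to $t\wedge X$. Each of these three counting processes has $\mathcal F_t$-intensity at most $M$.
5. *Number of switches.* $K(\tau)\le J$.

Switching may depend on $U$ in any way compatible with condition 4. No separate relevance condition is needed, because $Z=D(0)$ and few patients switch immediately.

**Assumption 2 (Visits).** Given $(L,U,D,T,T_c)$, the visit process has an intensity $\rho(t)$. For $V_l<t\le V_{l+1}$ it is a function of $t$, $L$ and $\{V_j,D(V_j)\}_{j\le l}$ only. For constants $\nu\ge1$ and $0<c_0\le C_0$, it satisfies
$$c_0(t-V_l)^{\nu-1}\le\rho(t)\le C_0(t-V_l)^{\nu-1}.$$

Assumption 2 is used only for routine visits. Poisson visits have $\nu=1$, and independent gamma gaps have $\nu$ equal to their shape parameter. A larger $\nu$ means that short gaps are rarer.

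### 2.3. Identification through corrected weights

Throughout, the working models are fixed functions $\tilde\pi(L)\in[\varepsilon,1-\varepsilon]$ and $\tilde H(t\mid L)=\int_0^t\tilde\lambda(s\mid L)\,ds$ with $0\le\tilde\lambda\le M$. The target of $\tilde H$ is
$$H(t\mid L)=-\log E\big(e^{-\int_0^tU}\mid L\big).$$
For a horizon $h\le\tau$ and a function $w$, define
$$\Psi_h[w]=\{Z-\tilde\pi(L)\}\Big[1-\{1-N(h)\}w(X_h)-\int_0^{X_h}w(t)\,d\tilde H(t\mid L)\Big].\tag{1}$$
For $W_\theta(t)=e^{\theta A(t)}$ we have $dW_\theta=\theta DW_\theta\,dt$, and so
$$\Psi_h[W_\theta]=(Z-\tilde\pi)\int_0^hW_\theta\,\{dN-Y(\theta D\,dt+d\tilde H)\}.$$
This is the DRIVE score on $[0,h]$. Its double robustness, due to Liu et al. (2026), takes the quantitative form
$$\big|E\Psi_h[W_\theta]\big|\le h\,r_{\pi H},\qquad r_{\pi H}=\|\tilde\pi-\pi\|_2\,\Big\|h^{-1}\sup_{t\le h}|\tilde H-H|\Big\|_2.\tag{2}$$
Since (1) is affine in $w$, any conditionally unbiased substitute for $W_\theta$ also satisfies (2). We construct substitutes for both observation schemes.

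For $\mathbf u=(u_1<\dots<u_j)$, with $u_0=0$, put
$$\Delta(\mathbf u)=\prod_{l=1}^j\{D(u_l)-D(u_{l-1})\}.$$
This product vanishes unless the treatment alternates along $u_0,\dots,u_j$. Let $A_{\mathbf u}(t)$ be the cumulative exposure obtained by carrying forward $D(u_0),\dots,D(u_j)$. Under the uniform design, define
$$\hat W^{\rm rev}_\theta(t)=e^{\theta Zt}+\sum_{j=1}^k(\theta\tau)^j\frac{(k-j)!}{k!}\sum_{\mathbf u}\Delta(\mathbf u)\,e^{\theta A_{\mathbf u}(t)},\tag{3}$$
where the inner sum is over the $j$-element subsets of the inspection times in $(0,t]$.

**Lemma 1.** Under the uniform design,
$$\Big|E\{\hat W_\theta^{\rm rev}(t)\mid L,U,D,T,T_c\}-W_\theta(t)\Big|\le\frac{(|\theta|t)^{k+1}e^{|\theta|t}}{(k+1)!}\,1\{K(t)>k\}.$$

Thus $k$ random inspections reproduce the weight exactly in mean on every path with at most $k$ switches, although they do not date any switch.

For routine visits, let $\tilde\rho$ be a positive working intensity with the same arguments as $\rho$, and put $r_\rho=\sup|\rho/\tilde\rho-1|$. Define
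$$\hat W_\theta^{\rm vis}(t)=e^{\theta A^*(t)}\prod_{l\ge1:\,V_l\le t}\Big\{1+\theta\,\frac{D(V_l)-D(V_{l-1})}{\tilde\rho(V_l)}\Big\}.\tag{4}$$
A recorded start multiplies the carried-forward weight by $1+\theta/\tilde\rho$, and a recorded stop multiplies it by $1-\theta/\tilde\rho$.

**Lemma 2.** Under Assumption 2, if $r_\rho\le1/2$ and $|\theta|\le\Theta$, then
$$\Big|E\{\hat W_\theta^{\rm vis}(t)\mid L,U,D,T,T_c\}-W_\theta(t)\Big|\le Cr_\rho t,$$
where $C$ depends only on $\Theta$ and $\tau$. In particular, (4) is exactly unbiased on every path when $\tilde\rho=\rho$.

*Remark 1.* The product in (4) cannot be dropped. Suppose $U\equiv\lambda$, there is no censoring, $\tilde H=H$, and $\tilde\pi=\pi=1/2$. Let visits be Poisson, let treated patients stop at an exponential time, and let untreated patients never start. Then
$$E\Psi_h[e^{\theta A^*}]=-\frac\theta4\int_0^he^{-\lambda t}E\big[e^{\theta\{A^*(t)-A(t)\}}\{D^*(t)-D(t)\}\mid Z=1\big]\,dt.$$
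This is nonzero for $\theta\ne0$, because $D^*\ge D$ with strict inequality with positive probability.

## 3. Estimation and inference methods

Let $\hat W$ be (3) or (4), and let $\mathbb P_n$ denote the sample mean. We estimate $\theta$ by
$$\hat\theta=\operatorname*{arg\,min}_{|\vartheta|\le\Theta}\big|\mathbb P_n\Psi_h[\hat W_\vartheta]\big|,\tag{5}$$
taking the smallest minimizer in case of ties. Only inspections or visits up to $X_h$ enter (5). The variance estimator is
$$\hat{\mathcal V}=\frac{\mathbb P_n\Psi_h[\hat W_{\hat\theta}]^2}{\big(\mathbb P_n\,\partial_\vartheta\Psi_h[\hat W_\vartheta]\big|_{\vartheta=\hat\theta}\big)^2}.$$

A small fixed horizon $h$ makes the sample score monotone with high probability, which excludes spurious roots. When the inspection budget is too small for exact unbiasedness, we let $h$ shrink with $n$ to control the bias.

The working models may be fitted on an independent sample. The risk bounds below then hold conditionally on that sample. We always have $r_{\pi H}\le(\Theta+2M)\|\tilde\pi-\pi\|_2$ (Section S1). Hence a propensity score estimated at the root-$n$ rate gives the same rates as a known one.

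## 4. Theoretical results

Fix a known function $\pi$, and let $\mathcal P_J$ be the set of laws satisfying Assumption 1 with that propensity score. For each observation scheme, the minimax risk is
$$R_n=\inf\ \sup_{P\in\mathcal P_J}E_P|\hat\theta-\theta|.$$
The infimum is over all estimators and, for chart review, over all adaptive designs with budget $k$. For routine visits the function $\rho$ is fixed and known.

### 4.1. Chart review

**Theorem 1.** Fix $k\ge0$ and let Assumption 1 hold.

(a) There are $h_0>0$ and $C$, depending only on $(k,\tau,\Theta,M,\varepsilon)$, such that under the uniform design, for all $h\le h_0$ and all $n$,
$$E|\hat\theta-\theta|\le C\big\{(nh)^{-1/2}+|\theta|^{k+1}h^{2k+1}1(J>k)+r_{\pi H}\big\}.$$

(b) If $M\ge4\Theta+2$, then
$$R_n\asymp\begin{cases}n^{-1/2},&J\le k,\\ n^{-(2k+1)/(4k+3)},&J>k.\end{cases}$$
The uniform design and (5) attain these rates with $\tilde\pi=\pi$, using $h=h_0$ and $h=h_0n^{-1/(4k+3)}$ respectively.

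When patients switch at most once, as in the simulations of Liu et al. (2026), one inspection per patient therefore gives the same rate as the complete history. Allowing a second switch lowers the best possible rate to $n^{-3/7}$.

The exponent comes from Lemma 1. On $[0,h]$, the part of the weight that the inspections miss has size $h^{k+1}$ and is present with probability of order at most $h^{k+1}$. The slope of the score has order $h$. For the lower bound, we alter the joint law of $k+1$ switch times without altering the answers to any $k$ inspections. This conceals a change of order $h^{2k+1}$ in $\theta$ over all of follow-up except an initial interval of length $2h$.

### 4.2. Routine visits

**Theorem 2.** Let Assumption 1 hold, with any $J\in\{1,2,\dots,\infty\}$.

(a) Under Assumption 2, let $\gamma\in(0,1/2]$ satisfy $\gamma(\nu+1)<2$. There are $h_0>0$ and $C$, depending only on $(\gamma,\nu,c_0,C_0,\tau,\Theta,M,\varepsilon)$, such that for $h\le h_0$, $r_\rho\le1/2$ and all $n$,
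$$E|\hat\theta-\theta|\le C\big(n^{-\gamma}/h+r_{\pi H}+r_\rho\big).$$

(b) Under Assumption 2, if $M\ge4\Theta+2$, then
$$R_n\asymp n^{-1/2}\ \ (1\le\nu<3),\qquad R_n=n^{-2/(\nu+1)+o(1)}\ \ (3\le\nu<5),\qquad R_n\asymp n^{-1/3}\ \ (\nu\ge5).$$
At $\nu=3$ we also have $R_n\ge c(\log n/n)^{1/2}$ for some $c>0$ and all large $n$. Hence $R_n=O(n^{-1/2})$ if and only if $\nu<3$.

(c) If visits instead occur at a fixed finite set of nonrandom times, and $M\ge4\Theta+2$, then $R_n\asymp n^{-1/3}$.

To see where the threshold arises, consider a gap of length $u$. It has density of order $u^{\nu-1}$ and contains a switch with probability $O(u)$. In that case it contributes a factor of order $u^{1-\nu}$ to (4). The second moment is therefore governed by $\int_0u^{2-\nu}du$, which diverges at $\nu=3$. Part (b) shows that no other estimator avoids this threshold.

The rate $n^{-1/3}$ is already available with no treatment data after baseline, by Theorem 1 with $k=0$. When switches can occur between visits, a fixed visit schedule thus does not improve the worst-case rate. Poisson visits of any positive frequency restore the full-data rate.

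### 4.3. Asymptotic normality

**Theorem 3.** Let Assumption 1 hold with $|\theta|<\Theta$. Consider either the uniform design with $k\ge J$, or visits satisfying Assumption 2 with $\nu<3$ and $\tilde\rho=\rho$. Fix $h\le h_0$, taking $\gamma=1/2$ in the second case. If $\tilde\pi=\pi$ or $\tilde H=H$, then
$$\sqrt n(\hat\theta-\theta)\rightsquigarrow N(0,\mathcal V),\qquad\mathcal V=\frac{E\Psi_h[\hat W_\theta]^2}{\big(E\,\partial_\theta\Psi_h[\hat W_\theta]\big)^2}<\infty,$$
and $\hat{\mathcal V}\to\mathcal V$ in probability.

## 5. Discussion

Under a constant hazard difference and bounded intensities, IV correction for informative switching does not require the dates of the switches. As many random inspections as the maximal number of switches suffice for root-$n$ inference. So do sufficiently irregular visits of known intensity. Neither condition can be weakened within the schemes studied here.

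The results have limits. Assumption 2 excludes visits prompted by unmeasured prognosis or by an unrecorded switch. When such visits are likely, chart review is the safer scheme, because the analyst controls the inspection times. For $3\le\nu<5$ we determine the minimax risk only up to a factor $n^{o(1)}$. Finally, our results concern rates rather than optimal constants, and we report no simulations or data analysis. Lemmas 1 and 2 hold over all of follow-up, so data beyond $h_0$ may be useful for reducing variance.

## Supplementary Materials

Below, $C$ and $c$ are positive constants that may change between lines. They never depend on $n$, $h$, $a$ or $\delta$. We use standard counting process calculus (Andersen et al., 1993, Chapter II).

### S1. Proofs of (2) and Lemmas 1 and 2

**Proof of (2).** By conditions 1 and 3 of Assumption 1, the conditional mean of $\int_0^hW_\theta\{dN-Y(\theta D\,dt+d\tilde H)\}$ given $(L,U,D)$ is
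$$\int_0^hP(T_c\ge t\mid L)\,e^{-\int_0^tU}\{U(t)\,dt-d\tilde H(t\mid L)\}.$$
Put $S(t\mid L)=P(T_c\ge t\mid L)e^{-H(t\mid L)}$. Since $Z\perp U\mid L$,
$$E\Psi_h[W_\theta]=E\Big\{(\pi-\tilde\pi)\int_0^hS\,d(H-\tilde H)\Big\}.$$
The function $S$ is nonincreasing with values in $[0,1]$. Integration by parts bounds the inner integral by $\sup_{t\le h}|H-\tilde H|$, and Cauchy–Schwarz gives (2).

Also $e^{-H(t\mid L)}=E\{W_\theta(t)1(T>t)\mid L\}\ge e^{-(\Theta+2M)t}$. Thus $H$ and $\tilde H$ both lie in $[0,(\Theta+2M)t]$, which gives the bound on $r_{\pi H}$ in Section 3. ∎

**Proof of Lemma 1.** For $x<t$, differentiate $u\mapsto\exp\{\theta D(x)(u-x)+\theta\int_u^tD\}$ and integrate over $(x,t)$. This gives
$$e^{\theta\int_x^tD}=e^{\theta D(x)(t-x)}+\theta\int_x^t\{D(u)-D(x)\}\,e^{\theta D(x)(u-x)}\,e^{\theta\int_u^tD}\,du.$$
Start with $x=0$ and apply the identity $k$ more times to the last factor. We obtain
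$$W_\theta(t)=e^{\theta Zt}+\sum_{j=1}^k\theta^j\int_{0<u_1<\dots<u_j<t}\Delta(\mathbf u)e^{\theta A_{\mathbf u}(t)}\,d\mathbf u+\mathrm{Rem},$$
$$\mathrm{Rem}=\theta^{k+1}\int_{0<u_1<\dots<u_{k+1}<t}\Delta(\mathbf u)\exp\Big\{\theta A_{\mathbf u}(u_{k+1})+\theta\int_{u_{k+1}}^tD\Big\}\,d\mathbf u.$$
Each of the $\binom kj$ subsets of inspection times, once ordered, has density $j!/\tau^j$. Hence the conditional mean of (3) is $W_\theta(t)-\mathrm{Rem}$. The integrand of $\mathrm{Rem}$ is at most $e^{|\theta|t}$ in absolute value and vanishes unless $K(t)\ge k+1$. Its domain has volume $t^{k+1}/(k+1)!$. ∎

**Proof of Lemma 2.** Condition on $(L,U,D,T,T_c)$. Put $\xi(t)=D(t)-D^*(t-)$ and $\zeta=\theta\xi/\tilde\rho$. These are predictable for the visit process, $\int_0^t\xi=A(t)-A^*(t)$, and $|\zeta|\rho\le2\Theta$. The stochastic exponential
$$\mathcal E(t)=\exp\Big(-\int_0^t\zeta\rho\Big)\prod_{l\ge1:\,V_l\le t}\{1+\zeta(V_l)\}$$
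is a local martingale. The same process with $|\zeta|$ in place of $\zeta$ is a nonnegative supermartingale, so
$$E\prod_{l\ge1:\,V_l\le\tau}\{1+|\zeta(V_l)|\}\le e^{2\Theta\tau}.$$
It follows that $E\sup_t|\mathcal E(t)|\le e^{4\Theta\tau}$, and therefore $E\mathcal E(t)=1$. Finally,
$$\hat W_\theta^{\rm vis}(t)=W_\theta(t)\,\mathcal E(t)\exp\Big\{\theta\int_0^t\xi\,(\rho/\tilde\rho-1)\Big\},$$
and the last factor differs from $1$ by at most $Cr_\rho t$. ∎

### S2. A general risk bound

Both weights are entire functions of their parameter. Define
$$B=\sup\big\{|\hat W_\vartheta(t)-e^{\vartheta Zt}|:\ t\le X_h,\ \vartheta\in\mathbb C,\ |\vartheta|\le\Theta+1\big\}.$$

**Lemma S1.** Let $p\in(1,2]$, and suppose $EB\le C_1h^2$ for all $h\le h_1$. There are $h_0>0$ and $C$, depending only on $(C_1,h_1,\tau,\Theta,M,\varepsilon)$, such that for $h\le h_0$,
$$E|\hat\theta-\theta|\le C\Big\{(nh)^{-1/2}+\frac{n^{-(1-1/p)}\|B\|_p+|E\Psi_h[\hat W_\theta]|}{h}\Big\}.$$

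*Proof.* The inequality of von Bahr and Esseen (1965) states that $E|\sum_i x_i|^p\le2\sum_iE|x_i|^p$ for independent centered $x_i$ and $1\le p\le2$. It gives
$$E|\mathbb P_nF-EF|\le4n^{-(1-1/p)}\|F\|_p.\tag{6}$$
Write $\Psi_h[\hat W_\vartheta]=\psi_0(\vartheta)+\psi_1(\vartheta)$, where $\psi_0(\vartheta)$ is (1) with $w(t)=e^{\vartheta Zt}$. By Cauchy's estimate, $|\psi_1|$ and $|\psi_1'|$ are at most $(1+Mh)B$ on $[-\Theta,\Theta]$. Moreover,
$$\psi_0'(\vartheta)=-Z(1-\tilde\pi)\Big[\{1-N(h)\}X_he^{\vartheta X_h}+\int_0^{X_h}te^{\vartheta t}\,d\tilde H\Big].$$
Hence, throughout $[-\Theta,\Theta]$,
$$\partial_\vartheta\Psi_h[\hat W_\vartheta]\le-\Gamma,\qquad\Gamma=\varepsilon he^{-\Theta h}Z\,1(T\wedge T_c>h)-(1+Mh)B.$$
Since $P(Z=1,\,T\wedge T_c>h)\ge\varepsilon(1-2Mh)$, we can choose $h_0$ so that $E\Gamma\ge\varepsilon^2h/2$ for $h\le h_0$.

Let $\Omega=\{\mathbb P_n\Gamma\ge\varepsilon^2h/4\}$. Markov's inequality and (6) give
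$$P(\Omega^c)\le C\{n^{-1/2}+n^{-(1-1/p)}\|B\|_p/h\}.$$
Off $\Omega$ we use $|\hat\theta-\theta|\le2\Theta$. On $\Omega$, the definition of $\hat\theta$ yields
$$(\varepsilon^2h/4)\,|\hat\theta-\theta|\le2\,\big|\mathbb P_n\Psi_h[\hat W_\theta]\big|.$$
Now $|\psi_0(\theta)|\le N(h)+Ch$, so $E\psi_0(\theta)^2\le Ch$. Applying (6) to $\psi_0(\theta)$ with exponent $2$ and to $\psi_1(\theta)$ with exponent $p$ completes the proof. ∎

### S3. Upper bounds and asymptotic normality

**Proof of Theorem 1(a).** Here $B$ is bounded by a constant. It vanishes unless an inspection time falls in $(0,h]$ and $K(X_h)\ge1$. These events are independent, with probabilities at most $kh/\tau$ and $Mh$. Thus $EB\le Ch^2$ and $\|B\|_2\le Ch$.

Conditioning at successive switches gives $P\{K(X_h)>k\}\le(Mh)^{k+1}$, and this probability is zero if $J\le k$. By Lemma 1, (1) and (2),
$$|E\Psi_h[\hat W_\theta]|\le h\,r_{\pi H}+C|\theta|^{k+1}h^{2k+2}1(J>k).$$
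Apply Lemma S1 with $p=2$. ∎

**Proof of Theorem 2(a).** Put $\kappa=2(\Theta+1)$ and
$$x_l=\frac{\kappa|D(V_l)-D(V_{l-1})|}{\rho(V_l)},\qquad I_l=1(V_l\le X_h),\qquad Q=\prod_{l\ge1:\,I_l=1}(1+x_l).$$
Since $1/\tilde\rho\le2/\rho$, and $A^*(t)=Zt$ before the first switch,
$$B\le e^{\kappa h}\big[Q-1+\kappa h\,1\{K(X_h)\ge1\}\big].\tag{7}$$

Let $\mathcal G_t$ be $\mathcal F_t$ enlarged by the visits up to $t\wedge X$. By Assumption 2, the conditional law of those visits given $\mathcal F_\tau$ is $\mathcal F_t$-measurable. So $\mathcal F$-martingales remain $\mathcal G$-martingales, and the switching intensity is still at most $M$. The recorded visits have $\mathcal G$-intensity $\rho Y$, and almost surely none coincides with a switch.

On $\{I_{l-1}=1\}$, the conditional probability given $\mathcal G_{V_{l-1}}$ of switching while at risk within the next $u$ time units is therefore at most $Mu$. Also $(1+x)^p-1\le4(x+x^p)$ for $x\ge0$ and $1\le p\le2$. Compensating the $l$th visit gives, on $\{I_{l-1}=1\}$,
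$$E\big[I_l\{(1+x_l)^p-1\}\mid\mathcal G_{V_{l-1}}\big]\le\alpha_p(h):=4M\int_0^hu\big\{\kappa+\kappa^p(c_0u^{\nu-1})^{1-p}\big\}\,du,$$
and $E(I_l\mid\mathcal G_{V_{l-1}})\le C_0h^\nu$.

If $(\nu-1)(p-1)<2$, then $\alpha_p(h)\to0$ as $h\to0$. Take $h$ small enough that $C_0h^\nu+\alpha_p(h)\le1/2$. With $Q_l=\prod_{j=1}^l(1+x_j)^p$, induction gives $E(I_lQ_l)\le2^{-l}$. By telescoping,
$$EQ^p-1=\sum_{l\ge1}E\big[I_lQ_{l-1}\{(1+x_l)^p-1\}\big]\le2\alpha_p(h).$$

For $p=1$ we have $\alpha_1(h)=4M\kappa h^2$, so (7) gives $EB\le Ch^2$. For $p=1/(1-\gamma)$, the condition $(\nu-1)(p-1)<2$ is exactly $\gamma(\nu+1)<2$, so $\|B\|_p\le C$. Lemma 2 and (2) give $|E\Psi_h[\hat W_\theta]|\le h(r_{\pi H}+Cr_\rho)$. Apply Lemma S1. ∎

The upper bounds on $R_n$ follow by taking $\tilde\pi=\pi$ and $\tilde\rho=\rho$. For $\nu\ge5$ and for fixed schedules, ignore the visits and use Theorem 1(a) with $k=0$.

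**Proof of Theorem 3.** Lemmas 1 and 2 and inequality (2) give $E\Psi_h[\hat W_\theta]=0$. The preceding proofs give $EB^2<\infty$. By Cauchy's estimates, the score and its first two derivatives are bounded on $[-\Theta,\Theta]$ by $C(1+B)$.

The event $\Omega$ in Lemma S1 has probability tending to one. On it, the sample score has slope at most $-\varepsilon^2h/4$. The sample score at the interior point $\theta$ is $O_p(n^{-1/2})$. Hence, with probability tending to one, $\hat\theta$ is its unique root, and $\hat\theta-\theta=O_p(n^{-1/2})$. A Taylor expansion and the central limit theorem give the limit law. The same envelope and the law of large numbers give $\hat{\mathcal V}\to\mathcal V$. ∎

### S4. Perturbations that remain in the causal model

Fix $\theta_0$ with $0<|\theta_0|<\Theta$, and a finite integer $m$ with $1\le m\le J$. Put $\lambda=\Theta+1$. Constants may now depend on $\theta_0$ and $m$.

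Define a reference law $P_0$ as follows. The covariate $L$ is constant and $T_c=\infty$. The switch times $s=(s_1<\dots<s_m)$ are the first $m$ points of a unit-rate Poisson process on $(0,\infty)$, independent of $Z$. Given $(Z,s)$, the hazard of $T$ is $\lambda+\theta_0D(t)$. This law belongs to $\mathcal P_J$, with $U\equiv\lambda$.

We record $T$ as $\infty$ when $T>\tau$. Let $\ell$ be Lebesgue measure on $(0,\tau]$ plus a unit mass at $\infty$. In each arm, the density of $(s,T)$ with respect to $ds\,\ell(dv)$ is bounded below on $\{0<s_1<\dots<s_m\le2\tau\}$.

Let $\theta_1=\theta_0+\delta$. For a law $P$ of $(Z,s,T)$, define
$$G_P(t)=E_P\{e^{\theta_1A(t)}1(T>t)\mid Z=1\}-E_P\{e^{\theta_1A(t)}1(T>t)\mid Z=0\}.$$

**Lemma S2.** Suppose $M\ge4\Theta+2$. There is $\eta>0$ with the following property. Let $0<\delta\le\eta$ and $dP=(1+\phi)\,dP_0$, where $|\phi|\le\eta$ and $E_0(\phi\mid Z)=0$. If $G_P=0$ on $[0,\tau]$, then the law of $(Z,D,T)$ under $P$ is generated by a member of $\mathcal P_J$ with effect $\theta_1$.

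*Proof.* Take $\eta\le\min(1/3,\,|\theta_0|/2,\,\Theta-|\theta_0|)$. All $O(\eta)$ terms below are uniform. The conditional density of $T$ given $(Z,s)$ under $P$ is $1+O(\eta)$ times that under $P_0$. Its hazard can therefore be written as $\mu(t\mid Z,s)+\theta_1D(t)$, with $\mu=\lambda+O(\eta)$.

For $z=0,1$, consider a pair $(s^z,T^0)$ in which $s^z$ has the $P$-law of $s$ given $Z=z$, and $T^0\in(0,\tau]\cup\{\infty\}$ has conditional hazard $\mu(\cdot\mid z,s^z)$. The survival function of $T^0$ is $E_P\{e^{\theta_1A(t)}1(T>t)\mid Z=z\}$. It does not depend on $z$, because $G_P=0$. We can thus join the two pairs: draw $T^0$, and then draw $s^0$ and $s^1$ independently from their conditional laws given $T^0$.

Let $U$ be the hazard of $T^0$ given $(s^0,s^1)$. The corresponding density is proportional to $q_0(v\mid s^0)\,q_1(v\mid s^1)/q(v)$, where $q_z$ and $q$ are the conditional and marginal densities of $T^0$. Each of these three is $1+O(\eta)$ times the density with constant hazard $\lambda$. Hence $U=\lambda+O(\eta)$, which is at least $\Theta$ for small $\eta$.

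Now draw $Z$ independently of $(s^0,s^1)$. Let $D$ start at $Z$ and switch at the times $s^Z$. Given $(Z,s^0,s^1)$, draw $T$ with hazard $U+\theta_1D$. Conditions 1–3 and 5 of Assumption 1 hold by construction. Given $Z=z$ and $s^z$, the survival function of $T$ is
$$e^{-\theta_1A(t)}E\big(e^{-\int_0^tU}\mid s^z\big)=\exp\Big\{-\theta_1A(t)-\int_0^t\mu(v\mid z,s^z)\,dv\Big\}.$$
So the construction reproduces $P$.

It remains to check condition 4. For any nonnegative variable $F$,
$$E_P(F\mid\mathcal F_t)\le\frac{1+\eta}{1-\eta}E_0(F\mid\mathcal F_t)\le2E_0(F\mid\mathcal F_t).$$
Apply this to increments of the counting processes. Their $P_0$-intensities are at most $2\Theta+1$, so their $P$-compensators are Lipschitz with constant $4\Theta+2\le M$. ∎

**The function to be cancelled.** Under $P_0$,
$$G_{P_0}(t)=e^{-\lambda t}\big\{E_0(e^{\delta A(t)}\mid Z=1)-E_0(e^{\delta A(t)}\mid Z=0)\big\}.$$
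We use this formula for all $t\ge0$. Each expectation is an entry of $\exp\{t(\mathbf Q+\delta\mathbf D)\}\mathbf 1$, where $\mathbf Q$ is the generator of the switch count and $\mathbf D$ is the diagonal matrix of treatment values. Thus $G_{P_0}$ is entire in $(t,\delta)$ and vanishes when $t=0$ or $\delta=0$. The function $f=-G_{P_0}'$ consequently satisfies
$$|f^{(j)}|\le C_j\delta\quad\text{on }[0,2\tau],\qquad j\ge0.$$

Say that a signed density added to the law of $(s,T)$ in one arm *generates* a function $F$ if it has total mass zero and increases $G(t)$ by $\int_0^tF$ for all $t\le\tau$. Because $G$ is linear in the two arm laws, Lemma S2 applies to small perturbations that together generate $f$.

**A perturbation of the event times.** For a function $F$ on $[0,\tau]$, let $\bar F=F$ on $(0,\tau]$ and $\bar F(\infty)=-\int_0^\tau F$. Then
$$\int_{v>t}\bar F\,d\ell=-\int_0^tF.\tag{8}$$
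Fix a smooth function $\chi$ with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. For $2h\le\tau$, put $f_1(t)=f(t)\chi(t/h)$.

In arm $0$, add $\bar f_1(v)$ times the conditional density of $s$ given $s_1>\tau$. These patients have $A=0$ on $[0,\tau]$, so by (8) this perturbation generates $f_1$. Its density $\phi_1$ relative to $P_0$ satisfies
$$|\phi_1|\le C\delta,\qquad E_0\phi_1^2\le C\delta^2h.\tag{9}$$

**The two-point argument.** If the data laws under effects $\theta_0$ and $\theta_1$ are within total variation $1/2$, every estimator has risk at least $\delta/4$ under one of them. The total variation between $n$-fold products is at most $(n\chi^2/2)^{1/2}$, where $\chi^2$ is the chi-square divergence for one observation (Tsybakov, 2009, Chapter 2).

Using $f$ itself in place of $f_1$ gives $|\phi_1|\le C\delta$ and $\chi^2\le C\delta^2$. With $m=1$ and $\delta=cn^{-1/2}$ for small $c$, this proves that $R_n$ is at least of order $n^{-1/2}$ in every scheme.

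In the next two sections we find a second perturbation, with relative density $\phi_2$, that generates $f-f_1$. We then put
$$dP'=(1+\phi_2)\,dP_0,\qquad dP_1=(1+\phi_1+\phi_2)\,dP_0.$$
When $\delta\le\eta$ and $|\phi_1|+|\phi_2|\le\eta$, Lemma S2 places $P_1$ in the model with effect $\theta_1$. By (9), even with complete data,
$$\mathrm{TV}\big(P_1^n,(P')^n\big)\le C(n\delta^2h)^{1/2}.\tag{10}$$

### S5. The lower bound in Theorem 1(b)

Let $J>k$ and $m=k+1$. Work in the arm $z\in\{0,1\}$ with $z\equiv m\pmod 2$, in which the last switch ends treatment. With $e_j=(-1)^{m-j}$, in this arm
$$D(u)=\sum_{j=1}^me_j1(s_j>u),\qquad A(t)=\sum_{j=1}^me_j(s_j\wedge t).\tag{11}$$

Put $f_2(t)=f(t)\{1-\chi(t/h)\}\chi(t/\tau)$. This function equals $f-f_1$ on $[0,\tau]$, is supported in $[h,2\tau]$, and satisfies $|f_2^{(j)}(t)|\le C_j\delta t^{-j}$. Let $b$ be a smooth probability density with compact support in $\{0<x_1<\dots<x_k<1\}$, with $b=1$ if $k=0$. Define
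$$g(s)=\pm\,\theta_1^{-m}f_2(s_m)\,s_m^{-k}\,b\Big(\frac{s_1}{s_m},\dots,\frac{s_k}{s_m}\Big)\exp\Big(-\theta_1\sum_je_js_j\Big).$$
It is smooth, with compact support in $\{0<s_1<\dots<s_m\}$. Add to arm $z$ the signed density
$$\partial_1\cdots\partial_mg(s)\,1(v=\infty),$$
which has total mass zero.

*It generates $f_2$.* By (11), $e^{\theta_1A(t)}$ is a product of Lipschitz functions of single coordinates. Integrating by parts once in each coordinate gives
$$\int e^{\theta_1A(t)}\partial_1\cdots\partial_mg\,ds=(-\theta_1)^m\Big(\prod_je_j\Big)\int_{s_m<t}g(s)\,e^{\theta_1\sum_je_js_j}\,ds=\pm\int_0^tf_2.$$
Choose the sign of $g$ so that $G$ increases by $\int_0^tf_2$.

*It is small.* The factor $s_m^{-k}b(s_1/s_m,\dots,s_k/s_m)$ is homogeneous of degree $-k$. Each derivative of $g$ therefore costs at most a factor $C/s_m$, and $|\partial_1\cdots\partial_mg|\le C\delta s_m^{-k-m}$. Since $s_m\ge h$ on the support,
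$$|\phi_2|\le C\delta h^{-(2k+1)}.\tag{12}$$

*No design can detect it.* Fix $j\le k$ inspection times and $j$ possible answers. By (11), the indicator of these answers is a linear combination of products of at most $k$ indicators of the form $1(s_l>u)$. Each product omits at least one of the $k+1$ coordinates. Integrating that coordinate first shows that its integral against $\partial_1\cdots\partial_mg$ is zero. Thus $P_0$ and $P'$ give the same law to $(Z,T)$, and the same conditional law, given $(Z,T)$, to the treatment at any $k$ times.

For an adaptive design, condition on its random seed and on all the pairs $(Z_i,T_i)$. The design is then a finite binary decision tree. The probability of a leaf is a product, over patients, of probabilities of at most $k$ specified answers at specified times. It is therefore the same under $P_0^n$ and $(P')^n$.

Take $h=n^{-1/(4k+3)}$ and $\delta=ch^{2k+1}$. For small $c$ and large $n$, (9) and (12) give the conditions of Lemma S2. Since $n\delta^2h=c^2$, inequality (10) shows that, for every design, the data laws under $P_0$ and $P_1$ are within total variation $1/2$. Hence $R_n\ge(c/4)\,n^{-(2k+1)/(4k+3)}$. ∎

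### S6. The lower bounds in Theorem 2(b) and (c)

The case $\nu<3$ was covered in Section S4, so let $\nu\ge3$. Take $m=1$, write $s=s_1$, and let $0<h\le a\le\tau/2$. Split $f-f_1=f_2+f_3$, where
$$f_2(t)=f(t)\{\chi(t/a)-\chi(t/h)\},\qquad f_3(t)=f(t)\{1-\chi(t/a)\}.$$
Then $f_2$ is supported in $[h,2a]$, with $|f_2|\le C\delta$ and $|f_2'(t)|\le C\delta/t$. The function $f_3$ vanishes on $[0,a]$.

Let $b$ be a smooth probability density with compact support in $(0,a]$. In arm $1$, add the signed density $\partial_sg(s,v)$, where
$$g(s,v)=\theta_1^{-1}e^{-\theta_1s}\big\{b(s)\bar f_3(v)-f_2(s)1(v=\infty)\big\}.$$
This leaves the law of $T$ unchanged. In arm $1$ we have $A(t)=s\wedge t$. By integration by parts and (8), $G(t)$ increases by
$$-\theta_1\int_0^te^{\theta_1s}\int_{v>t}g(s,v)\,\ell(dv)\,ds=\int_0^tb\int_0^tf_3+\int_0^tf_2=\int_0^t(f_2+f_3).$$
The last equality holds because $\int_0^tf_3=0$ for $t\le a$ and $\int_0^tb=1$ for $t\ge a$. So the perturbation generates $f-f_1$. It satisfies
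$$g_0(s):=\sup_v|g|\le C\delta\,\big(b+1_{[h,2a]}\big),\qquad g_1(s):=\sup_v|\partial_sg|\le C\delta\,\big(|b'|+b+s^{-1}1_{[h,2a]}\big),\tag{13}$$
and $|\phi_2|\le C\sup_sg_1(s)$.

*Information in the visits.* In arm $1$, the first visit $V_1$ is independent of $(s,T)$ and has density at most $C_0u^{\nu-1}$ on $(0,\tau]$. If there is no visit, the record depends only on $T$, whose law is unchanged.

Given $V_1=u$, the path from time $u$ onward is determined by $s\vee u$. The record is then obtained from $(s\vee u,T)$ by a Markov kernel that is the same under $P_0$ and $P'$. On $\{s\vee u=u\}$, the perturbation has $\ell$-density $g(u,v)$, while the reference density is at least $cu$. On $\{s>u\}$, the perturbation has density $\partial_sg$. By data processing, the conditional chi-square divergence of the record is at most
$$C\Big\{\frac{g_0(u)^2}{u}+\int_u^\infty g_1(s)^2\,ds\Big\}.$$
Averaging over $u$ and using (13), the divergence for one record under $P'$ relative to $P_0$ is at most
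$$C\int\big(g_0^2s^{\nu-2}+g_1^2s^\nu\big)\,ds\le C\delta^2\{a^{\nu-1}+I(b)\},\qquad I(b)=\int\big\{b^2s^{\nu-2}+(b')^2s^\nu\big\}\,ds.$$
Together with (10), the total variation between the data laws under $P_0$ and $P_1$ is at most
$$C\big[n\delta^2\{h+a^{\nu-1}+I(b)\}\big]^{1/2}.\tag{14}$$
Fix a smooth probability density $b_0$ with compact support in $(1/2,1)$.

*The case $\nu>3$.* Take
$$a=n^{-1/\min(\nu+1,\,6)},\qquad h=a^2,\qquad\delta=ca^2,\qquad b(s)=b_0(s/a)/a.$$
Then $I(b)\le Ca^{\nu-3}$, and (13) gives $|\phi_2|\le Cc$. The bound (14) is at most $Cc\{n(a^6+a^{\nu+1})\}^{1/2}\le Cc$. For small $c$ and large $n$, Lemma S2 and the two-point argument give
$$R_n\ge(c/4)\,n^{-2/\min(\nu+1,\,6)}.$$

*The case $\nu=3$.* Take $a=n^{-1/16}$, $h=a^2$, $d=\lceil(\log_2n)/16\rceil$, $a_j=2^{-j}a$, and
$$b(s)=\frac1d\sum_{j=0}^{d-1}\frac{b_0(s/a_j)}{a_j},\qquad\delta=c\,(\log n/n)^{1/2}.$$
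The summands have disjoint supports, and $I$ is scale invariant when $\nu=3$. Hence $I(b)\le C/d$. Since $a_j\ge a^2$ for $j<d$, (13) gives $|\phi_2|\le C\delta n^{1/4}\to0$. The bound (14) is at most $Cc$. For small $c$ and large $n$, it follows that $R_n\ge(c/4)(\log n/n)^{1/2}$.

*Fixed schedules.* Take $a=n^{-1/6}$, $h=a^2$, $\delta=ca^2$ and $b(s)=b_0(s/a)/a$, so that $|\phi_2|\le Cc$. For large $n$, the first visit time $u$ exceeds $2a$. Then $g(s,\cdot)=0$ for all $s\ge u$, so the record has the same law under $P_0$ and $P'$. Since $n\delta^2h=c^2$, inequality (10) gives $R_n\ge(c/4)\,n^{-1/3}$ for small $c$. ∎
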